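\documentclass[11pt,notitlepage]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\numberwithin{equation}{section}
\title{Classical Solutions up to Zero Inventory\\ for Optimal Liquidation with Gaussian Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We consider the sale of $m$ stocks whose prices are smooth functions of a Gaussian factor process, with linear temporary price impact, linear and convex quadratic inventory penalties, and no purchases or short positions. For one stock cointegrated with a second, Cesari and Zheng identified the value function as the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. We prove, for every $m$ and every positive definite impact matrix, that it is a classical solution up to the boundary where inventories vanish, second derivatives being taken along the directions of the noise. We assume exponential growth bounds and a compatibility condition on the terminal penalty, which is necessary and is automatic for $m=1$. The gradient is locally H\"older continuous up to the boundary with exponent $1/(3m-1)$. If the impact matrix has no positive off-diagonal entry, the exponent improves to $1/2$, which is in general optimal. If it has one, there are data for which no exponent above $1/3$ is possible. In the model of Cesari and Zheng we obtain the optimal feedback without their condition on the parameters. Under that condition, we show that their closed form strategy is strictly suboptimal whenever some inventory and some time are left.

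\section{Introduction}
A broker who is asked to sell a basket of stocks is often not allowed to buy any of them, nor to sell more than the client owns. These restrictions matter as soon as prices are partly predictable, since an unconstrained optimizer would trade on the prediction in both directions. They also destroy the linear-quadratic structure of the usual models. The HJB equation becomes a state constraint problem on an orthant, with no diffusion in the constrained variables. The purpose of this paper is to show that it still has a classical solution.

Liquidation with linear temporary impact goes back to Almgren and Chriss~\cite{AC}. Lehalle and Neuman~\cite{LN} and Belak et al.~\cite{BMO} add predictive signals. Cartea et al.~\cite{CGJ} and Bergault et al.~\cite{BDG} treat cointegrated baskets without sign constraints by Riccati equations. Graewe et al.~\cite{GHS} construct smooth solutions for one stock with factor-dependent costs, in a model whose value is homogeneous in the inventory. Rokhlin and Mironenko~\cite{RM} characterize the value of finite fuel problems with bounded rates as a continuous viscosity solution. Fu et al.~\cite{FHH} study deterministic liquidation games in which the direction of trading is fixed. Abi Jaber et al.~\cite{ACP} handle constraints on rates and inventories with stochastic Lagrange multipliers. For deterministic control with state constraints in a $C^2$ domain, Cannarsa et al.~\cite{CCC} prove a one-sided estimate up to the boundary, namely semiconcavity with modulus $r^{1/2}$.

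Our starting point is the paper of Cesari and Zheng~\cite{CZ}, in which one stock is sold and its log-spread with a second stock is an Ornstein-Uhlenbeck process. Their main theorem~\cite[Theorem 2.2]{CZ} states that the value function is the unique viscosity solution of the HJB equation. Under a condition on the parameters they also find a smooth solution for positive inventory, but it does not attain the boundary value continuously and is not the value function. They compare the resulting strategy numerically with the solution of a forward-backward stochastic differential equation (FBSDE) that ignores the boundary. In~\cite{CZ2} they prove a necessary maximum principle for problems stopped at zero inventory. We know of no earlier proof that the value function of~\cite{CZ} is differentiable.

The main contribution of this paper is that the viscosity solution is a classical solution up to the boundary, with a H\"older continuous gradient and a unique optimal feedback. This holds for baskets of any size with cross-impact, under Assumption~\ref{ass}. The factor noise may be degenerate, in which case second derivatives are taken along the noise only. We also determine the impact matrices for which the H\"older exponent $1/2$ holds for all data: they are those with no positive off-diagonal entry. For the other matrices we place the best exponent valid for all data between $1/(3m-1)$ and $1/3$, and we do not find its exact value.

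Several tools in the proof are standard: multipliers for trading constraints (see~\cite{ACP}), the combination of semiconvexity and semiconcavity (see Cannarsa and Sinestrari~\cite{CS}), and estimates for heat potentials (see Friedman~\cite{Fr}). The new step is an estimate showing that each optimal selling rate vanishes like a power of its own inventory, uniformly near the edges and corners of the orthant.

The paper is organized as follows. Section~\ref{secmodel} sets up the problem and states the main theorem (Theorem~\ref{main}). Section~\ref{secsharp} discusses the sharpness of the exponents. Section~\ref{secfbsde} gives the FBSDE of the constrained problem. Section~\ref{secpair} specializes to the model of~\cite{CZ}. Section~\ref{secconcl} summarizes, and Appendix~\ref{secproofs} gives all proofs.

\section{Model}
\label{secmodel}
Let $W$ be a $d$-dimensional Brownian motion on its canonical space and let $T>0$. Given an initial time $t$, let $(\F_r)_{r\in[t,T]}$ be the augmented filtration of the increments $W_r-W_t$. The factors follow
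\begin{equation*}
dX_r=(b+BX_r)\,dr+\Sigma\,dW_r,\qquad X_t=x\in\R^d,
\end{equation*}
where $b\in\R^d$ and $B,\Sigma\in\R^{d\times d}$ are arbitrary. The prices of the stocks to be sold are $S(X_r)\in\R^m$, and their holding costs are $\kappa(X_r)\in\R^m$. Cointegrated log-prices are obtained by taking for each $S_i$ the exponential of a linear form.

Inequalities and positive and negative parts of vectors are understood componentwise. The state space is $\Oc=\R^d\times[0,\infty)^m$. The set $\mathcal A(t,q)$ of admissible selling rates consists of the progressively measurable, square integrable processes $c\ge0$ whose inventory
\begin{equation*}
Q_r=q-\int_t^r c_s\,ds
\end{equation*}
satisfies $Q_T\ge0$. For $m=1$ this amounts to stopping when the inventory reaches zero. The value function is
\begin{equation}
\label{value}
v(t,x,q)=\sup_{c\in\mathcal A(t,q)}\E\Big[\int_t^T\!\big(c_r\cdot(S(X_r)-\Lambda c_r)-Q_r\cdot(\Phi Q_r+\kappa(X_r))\big)dr+Q_T\cdot(S(X_T)-\Gamma Q_T)\Big],
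\end{equation}
where $\Lambda$ is the impact matrix and $\Phi$, $\Gamma$ are the running and terminal penalties. For $p\in\R^m$ define
\begin{equation*}
H(p)=\max_{c\ge0}\,(p\cdot c-c\cdot\Lambda c),\qquad H_q(p)=\max\{p\cdot c-c\cdot\Lambda c:\ c\ge0,\ c_i=0\text{ if }q_i=0\},
\end{equation*}
and let $\hat c(p)$ be the maximizer in $H(p)$. A function has \emph{exponential growth} if for every $R$ there is $C$ such that its norm is at most $Ce^{C|x|}$ for $t\in[0,T]$, $x\in\R^d$ and $q\in[0,R]^m$.

\begin{assumption}
\label{ass}
\begin{enumerate}
\item[(A1)] $S$ is of class $C^4$ and $\kappa$ is of class $C^2$. Both functions and their derivatives up to these orders have exponential growth.
\item[(A2)] $\Lambda,\Phi,\Gamma$ are symmetric, $\Lambda$ is positive definite and $\Phi,\Gamma$ are positive semidefinite.
\item[(A3)] $\hat c_i(2\Gamma q)=0$ whenever $q\ge0$ and $q_i=0$.
\end{enumerate}
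\end{assumption}

Condition (A3) holds if $m=1$, if $\Gamma$ is a nonnegative multiple of $\Lambda$, or if $\Gamma$ is diagonal and $\Lambda$ has nonnegative entries. Each case is immediate from \eqref{lcp} below.

The HJB equation of \eqref{value} on $[0,T)\times\Oc$ is
\begin{equation}
\label{hjb}
\partial_tw+\Lc w+H_q\big(S(x)-\nabla_qw\big)-q\cdot(\Phi q+\kappa(x))=0,\qquad w(T,x,q)=q\cdot(S(x)-\Gamma q).
\end{equation}
Here $\Lc w=\frac12\operatorname{tr}D^2_\Sigma w+(b+Bx)\cdot\nabla_xw$, and $D^2_\Sigma w(t,x,q)$ is the Hessian at $y=0$ of the map $y\mapsto w(t,x+\Sigma y,q)$.

We call $w$ a \emph{classical solution} if it is $C^1$ on the closed set $[0,T]\times\Oc$, the maps $y\mapsto w(t,x+\Sigma y,q)$ are $C^2$, $D^2_\Sigma w$ is continuous on $[0,T]\times\Oc$, and \eqref{hjb} holds at every point. If $\Sigma$ is invertible, the full Hessian $D_x^2w$ then exists and is continuous.

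We call a continuous $w$ with the right terminal value a \emph{viscosity solution} if the following holds for every test function $\varphi\in C^{1,2}$. At a local minimum of $w-\varphi$ in $[0,T)\times\Oc$, the left side of \eqref{hjb} evaluated on $\varphi$ is nonpositive. At a local maximum it is nonnegative, after $H_q$ is replaced by its upper semicontinuous envelope $H$.

\begin{theorem}
\label{main}
Let Assumption~\ref{ass} hold. Set $\alpha=1/2$ if $\Lambda_{ij}\le0$ for all $i\ne j$, and $\alpha=1/(3m-1)$ otherwise.
\begin{enumerate}
\item[(i)] The value function $v$ is a classical solution of \eqref{hjb}. It is the only viscosity solution, and the only classical solution, of exponential growth.
\item[(ii)] For every $R$ there is $C$ such that, for $t\in[0,T]$, $x,x'\in\R^d$ and $q,q'\in[0,R]^m$,
\begin{equation*}
|\nabla_{x,q}v(t,x,q)-\nabla_{x,q}v(t,x',q')|\le Ce^{C(|x|+|x'|)}\big(|x-x'|+|q-q'|\big)^\alpha .
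\end{equation*}
\item[(iii)] The feedback $c^*=\hat c(S-\nabla_qv)$ satisfies $c_i^*(t,x,q)\le Ce^{C|x|}q_i^\alpha$ on the same set. The equation $dQ_r=-c^*(r,X_r,Q_r)\,dr$, $Q_t=q$, has a pathwise unique solution in $[0,\infty)^m$, and $c^*(r,X_r,Q_r)$ is the unique optimal control.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (A3) is necessary for (i). Let $w$ be a classical solution and $p=S-\nabla_qw$. Passing to the limit in \eqref{hjb} from the open orthant gives $H(p)=H_q(p)$ on its boundary. Hence $\hat c_i(p)=0$ where $q_i=0$, and letting $t\to T$ gives (A3).
\end{remark}

\begin{remark}
For $m=1$, the boundary condition in \cite{CZ} is $w(t,x,0)=0$. A continuous function with this property satisfies both viscosity inequalities at $q=0$, because $H_0=0\le H$. Thus (i) includes uniqueness for the Dirichlet problem.
\end{remark}

\section{Sharpness of the boundary regularity}
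\label{secsharp}
Define
\begin{equation*}
\beta=\kappa-\Lc S,\qquad u(t,x,q)=q\cdot S(x)-v(t,x,q).
\end{equation*}
Then $\beta$ is the holding cost net of the price drift, and $u$ is the cost of the liquidation relative to the book value.

\begin{theorem}
\label{sharp}
\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass} hold and let $\beta_i(x_0)>0$ for some $i$ and $x_0$. Then there are $t<T$ and $x$ such that $\nabla_qv(t,x,\cdot)$ is not H\"older continuous at $q=0$ with any exponent above $1/2$.
\item[(ii)] Let $\Lambda$ be symmetric and positive definite, with $\Lambda_{ij}>0$ for some $i\ne j$. Then one can choose the other data, subject to Assumption~\ref{ass}, a point $\bar q$ with $\bar q_i=0$ and a constant $C$ such that, for all small $\delta>0$,
\begin{equation*}
C^{-1}\delta^{4/3}\le u(0,0,\bar q+\delta\e_i)-u(0,0,\bar q)\le C\delta^{4/3}.
\end{equation*}
In particular, $\nabla_qv(0,0,\cdot)$ is not H\"older continuous at $\bar q$ with any exponent above $1/3$.
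\end{enumerate}
\end{theorem}

The two exponents have a simple informal explanation. Selling $\delta$ shares in time $h$ costs about $\delta^2/h$ in impact and $\delta h$ in waiting, which gives $\delta^{3/2}$ for the best $h$. With positive cross-impact, the sale of another stock may be about to start at a rate of order $\sqrt h$. Waiting then costs $\delta\sqrt h$, and the best $h$ gives $\delta^{4/3}$.

\section{FBSDE approach}
\label{secfbsde}
The constraint $Q_T\ge0$ adds a multiplier $\nu$ to the terminal condition of the adjoint equation:
\begin{equation}
\label{fbsde}
\begin{cases}
dQ_r=-\hat c\big(S(X_r)-Y_r\big)\,dr, & Q_t=q,\\
dY_r=\big(2\Phi Q_r+\kappa(X_r)\big)\,dr+Z_r\,dW_r, & Y_T=S(X_T)-2\Gamma Q_T+\nu,\\
Q_T\ge0,\quad \nu\ge0,\quad \nu\cdot Q_T=0.
\end{cases}
\end{equation}
A solution consists of continuous adapted $Q$ and $Y$, a progressively measurable square integrable $Z$, and $\nu\in L^2(\F_T)$. The system of \cite[Theorem 4.1]{CZ} is obtained by setting $\nu=0$ and dropping the last line. The next statement is a by-product of the proof of Theorem~\ref{main}.

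\begin{proposition}
\label{propfbsde}
Under Assumption~\ref{ass}, system \eqref{fbsde} has a solution for every $t<T$ and $(x,q)\in\Oc$. For every solution, $Q$ is the optimal inventory and $Y^i_r=\partial_{q_i}v(r,X_r,Q_r)$ as long as $Q^i_r>0$.
\end{proposition}

\section{The mean-reverting pair}
\label{secpair}
The model of \cite{CZ} has $m=1$ and $X=(\ln A,\varepsilon)$, where
\begin{equation*}
dA_r=A_r(\mu_1dr+\sigma_1dW^1_r),\qquad d\varepsilon_r=-k\varepsilon_rdr+\sigma_2\big(\rho\,dW^1_r+\sqrt{1-\rho^2}\,dW^2_r\big).
\end{equation*}
At $x=(\ln a,\epsilon)$ the data are $S=ae^\epsilon$, $\kappa=\phi_2ae^\epsilon+\phi_3a$, $\Lambda=\eta$, $\Phi=\phi_1$ and $\Gamma=\chi$. Therefore
\begin{equation}
\label{betapair}
\beta=a\big(\phi_3+e^\epsilon(k\epsilon+\phi_2-\mu_S)\big),\qquad \mu_S=\mu_1+\tfrac12\sigma_2^2+\rho\sigma_1\sigma_2 .
\end{equation}
Minimizing over $\epsilon$ shows that $\beta\ge0$ everywhere if and only if
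\begin{equation}
\label{czcond}
\phi_3e^{1+\phi_2/k}\ge ke^{\mu_S/k},
\end{equation}
which is the condition of \cite[Proposition 3.1]{CZ}. The closed form strategy of that proposition can be written as
\begin{equation}
\label{closed}
\frac{a\gamma(t,\epsilon)-2g_3(t)q}{2\eta}\,1_{\{q>0\}},\qquad a\gamma(t,\epsilon)=\E\int_t^T\exp\Big(\frac1\eta\int_t^rg_3(s)\,ds\Big)\beta(X_r)\,dr .
\end{equation}
Here $g_3\le0$ solves $g_3'=\phi_1-g_3^2/\eta$ with $g_3(T)=-\chi$, and $\gamma=e^\epsilon(1-g_2)$ in the notation of \cite{CZ}.

\begin{proposition}
\label{proppair}
Let $\eta,k,\sigma_1,\sigma_2>0$, $\phi_1,\chi\ge0$, $\rho\in[-1,1]$ and $\mu_1,\phi_2,\phi_3\in\R$.
\begin{enumerate}
\item[(i)] Theorem~\ref{main} holds with $\alpha=1/2$, and its part (ii) fails for every larger exponent. If $|\rho|<1$, then on $\{q>0\}$ the value function is $C^1$ in $t$ and $C^2$ in all three variables $(a,\epsilon,q)$.
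\item[(ii)] Let \eqref{czcond} hold. For every initial state with $t<T$ and $q>0$, strategy \eqref{closed} is strictly suboptimal, and every solution of \eqref{fbsde} has $\Pro(\nu>0)>0$.
\end{enumerate}
\end{proposition}

Part (ii) does not quantify the loss, and \eqref{closed} may still be a good approximation for large inventories.

\section{Conclusion}
\label{secconcl}
Under Assumption~\ref{ass}, the value function of the constrained liquidation problem solves its HJB equation classically up to zero inventory, and the optimal selling rates decrease continuously to zero as the stocks run out. For one stock, and for baskets without positive cross-impact, the gradient is $1/2$-H\"older up to the boundary, and this is sharp as soon as some net holding cost is positive somewhere. With positive cross-impact the exponent $1/2$ can fail. Whether $1/3$ always holds in that case remains open.

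\appendix
\section{Proofs}
\label{secproofs}
We begin with notation and three lemmas. Inventories lie in $[0,R]^m$, where $R\ge1$ is arbitrary and is enlarged when needed. The constant $C$ depends only on the data and on $R$, and may change from line to line. With the same convention we write
\begin{equation*}
N=Ce^{C|x|}\quad\big(\text{or }Ce^{C(|x|+|x'|)}\text{ if two points are involved}\big),\qquad \Xi=C\exp\Big(C\sup_{r\in[t,T]}|X_r|\Big).
\end{equation*}
We have $\sup_{r\ge s}|X_r|\le C(1+|X_s|+\sup_{r\ge s}|W_r-W_s|)$. So a variable bounded by $\Xi$ has expectation bounded by $N$, and conditional expectations bounded by another $\Xi$. We denote by $\lambda$ the smallest eigenvalue of $\Lambda$ and by $\|\cdot\|$ the norm of $L^2(dr\otimes d\Pro)$. Components of processes are written as superscripts.

Let $f(x,q)=q\cdot(\Phi q+\beta(x))$. Integrating $Q\cdot S(X)$ by parts gives
\begin{equation*}
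u(t,x,q)=\inf_{c\in\mathcal A(t,q)}J(x,q,c),\qquad J(x,q,c)=\E\Big[\int_t^T\big(c_r\cdot\Lambda c_r+f(X_r,Q_r)\big)dr+Q_T\cdot\Gamma Q_T\Big].
\end{equation*}
In particular $|u|\le N$. The functional $J$ is continuous and strongly convex in $c$, and $\mathcal A(t,q)$ is closed and convex, so there is a unique optimal control. In terms of $u$, equation \eqref{hjb} reads
\begin{equation}
\label{hjbu}
-\partial_tu-\Lc u+H_q(\nabla_qu)-f=0,\qquad u(T,x,q)=q\cdot\Gamma q .
\end{equation}

The map $\hat c$ is Lipschitz, and $c=\hat c(p)$ is characterized by
\begin{equation}
\label{lcp}
c\ge0,\qquad 2\Lambda c-p\ge0,\qquad c\cdot(2\Lambda c-p)=0 .
\end{equation}

\begin{lemma}
\label{lemc}
\begin{enumerate}
\item[(a)] $|\hat c(p)|\le|p^+|/(2\lambda)$.
\item[(b)] If $p'\le p$, and $p'_i=p_i$ whenever $\hat c_i(p)>0$, then $\hat c(p')=\hat c(p)$.
\item[(c)] For each $I\subset\{1,\dots,m\}$ there is a Lipschitz function $\psi$, convex in $p_I$ for fixed $p_{I^c}$, such that $C^{-1}|\hat c_I(p)|\le\psi(p)\le C|\hat c_I(p)|$.
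\item[(d)] If $\Lambda_{ij}\le0$ for all $i\ne j$, then each $\hat c_i$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow directly from \eqref{lcp}. Write $c=\hat c(p)$.

For (c), let $\tilde c$ be the maximizer under the additional constraint $\tilde c_I=0$. It is a Lipschitz function of $p_{I^c}$ alone. Hence $\psi(p)=|(p-2\Lambda\tilde c)_I^+|$ is Lipschitz, and convex in $p_I$. The first order conditions for $c$ and for $\tilde c$ give, in turn,
\begin{equation*}
2\lambda|c-\tilde c|^2\le(p-2\Lambda\tilde c)\cdot(c-\tilde c)\le\psi(p)\,|c_I| .
\end{equation*}
Since $|c_I|\le|c-\tilde c|$, we get $2\lambda|c_I|\le\psi$. Since $p\le2\Lambda c$, we also get $\psi^2\le C|c-\tilde c|^2\le C\psi|c_I|$.

Part (d) is a form of the least element property of Cottle and Veinott~\cite{CV}. A positive definite symmetric matrix with nonpositive off-diagonal entries has an inverse with nonnegative entries \cite[Chapter 6]{BP}. For every index set $I$ we have $2\Lambda_{II}c_I\ge2(\Lambda c)_I\ge p_I$, so $c_I\ge\frac12\Lambda_{II}^{-1}p_I$. Equality holds for $I=\{j:c_j>0\}$. Thus $c_i$ is the maximum of $0$ and of the linear functions $\frac12(\Lambda_{II}^{-1}p_I)_i$ with $I\ni i$.
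\end{proof}

Let $t<T$ and $c\in\mathcal A(t,q)$. We call $(P,\nu)$ an \emph{adjoint pair} for $c$ if $\nu\in L^2(\F_T)$, $\nu\ge0$, $\nu\cdot Q_T=0$ and
\begin{equation}
\label{adj}
P_r=\E\Big[2\Gamma Q_T-\nu+\int_r^T\big(2\Phi Q_s+\beta(X_s)\big)ds\,\Big|\,\F_r\Big],\qquad c_r=\hat c(P_r).
\end{equation}
We always take the continuous versions of $P$ and $c$. Their values at time $t$ are deterministic, and
\begin{equation}
\label{mean}
|\E P_s-P_t|\le N(s-t).
\end{equation}

\begin{lemma}
\label{lemadj}
The optimal control $c$ has an adjoint pair with $\sup_r(|P_r|+|c_r|)\le\Xi$.
\end{lemma}
\begin{proof}
Let $G_r$ be the conditional expectation in \eqref{adj} with $\nu=0$, so that $|G|\le\Xi$. The functional $F(c')=\E\int_t^T(c'\cdot\Lambda c'-G\cdot c')\,dr$ has the same derivative at $c$ as $J$. Hence $c$ is the unique minimizer of $F$ on $\mathcal A(t,q)$.

Let $c^n$ minimize $F(c')+n\E|(Q'_T)^-|^2$ over all nonnegative square integrable controls, and set $\nu^n=2n(Q^n_T)^-$. The first order condition is $c^n_r=\hat c(G_r-\E[\nu^n|\F_r])$. Lemma~\ref{lemc}(a) gives $|c^n|\le|G|/(2\lambda)$. Since $Q^n$ is nonincreasing, at every time $r$ with $c^{n,i}_r>0$ we have
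\begin{equation*}
2n(Q^{n,i}_r)^-\le\E[\nu^n_i|\F_r]=(G_r-2\Lambda c^n_r)_i\le\Xi .
\end{equation*}
The process $Q^{n,i}$ starts from $q_i\ge0$ and is constant after the supremum of these times. Therefore $\nu^n_i\le\Xi$, uniformly in $n$.

Along a subsequence, $c^n\rightharpoonup\bar c$ and $\nu^n\rightharpoonup\nu$ weakly in $L^2$, with $0\le\nu_i\le\Xi$. The control $\bar c$ is admissible because $Q^{n,i}_T\ge-\Xi/(2n)$. From $F(c^n)\le F(c)$ and weak lower semicontinuity we obtain $\bar c=c$ and $F(c^n)\to F(c)$, so $c^n\to c$ strongly. We can now pass to the limit in \eqref{lcp}, with the last equality integrated in $dr\otimes d\Pro$, and in $\E[\nu^n\cdot Q^n_T]\le0$. This gives $c_r=\hat c(G_r-\E[\nu|\F_r])$ and $\nu\cdot Q_T=0$.
\end{proof}

Let $c\in\mathcal A(t,q)$ have an adjoint pair and let $c'\in\mathcal A(t,q')$. Write $\Delta c=c'-c$ and $\Delta Q=Q'-Q$. Expanding the squares and integrating $P\cdot\Delta Q$ by parts, we find
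\begin{equation}
\label{identity}
\begin{split}
J(x,q',c')-J(x,q,c)={}&P_t\cdot(q'-q)+\E\Big[\int_t^T(2\Lambda c-P)\cdot c'\,dr+\nu\cdot Q'_T\Big]\\
&+\E\Big[\int_t^T(\Delta c\cdot\Lambda\Delta c+\Delta Q\cdot\Phi\Delta Q)\,dr+\Delta Q_T\cdot\Gamma\Delta Q_T\Big].
\end{split}
\end{equation}
Both expectations are nonnegative, so a control that has an adjoint pair is optimal.

Fix $s\in(t,T)$ and freeze the Brownian path up to time $s$. For almost every frozen path, the restriction of $(c,P,\nu)$ to $[s,T]$ is an admissible control with an adjoint pair for the initial state $(s,X_s,Q_s)$. It is therefore the optimal control from that state. We call this the \emph{restart property}. It gives
\begin{equation}
\label{dpp}
u(t,x,q)=\E\Big[\int_t^s\big(c_r\cdot\Lambda c_r+f(X_r,Q_r)\big)dr+u(s,X_s,Q_s)\Big],\qquad t\le s\le T.
\end{equation}

\begin{lemma}
\label{lemtwo}
Let $c$ be optimal from $(t,x,q)$ and let $(P,\nu)$ be any adjoint pair for it. Set $\xi=\E\int_t^T(D\beta(X_r)e^{B(r-t)})^\top Q_r\,dr$. For $(x',q')\in\Oc$ define
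\begin{equation*}
\mathcal R=u(t,x',q')-u(t,x,q)-\xi\cdot(x'-x)-P_t\cdot(q'-q),\qquad D=|x'-x|^2+|q'-q|^2 .
\end{equation*}
Then
\begin{equation}
\label{lower}
\mathcal R\ge-ND,\qquad\text{and}\qquad \mathcal R\ge0\ \text{ if }x'=x .
\end{equation}
If $q'_i=0$ whenever $q_i=0$, then also
\begin{equation}
\label{upper}
\mathcal R\le ND+C\sum_{i:\,q_i>0}\frac{(q'_i-q_i)^2}{q_i}\,\E\sup_rc^i_r .
\end{equation}
\end{lemma}
\begin{proof}
The factor process started from $x'$ is $X_r+e^{B(r-t)}(x'-x)$. Taylor's formula for $\beta$ gives, for every $c'\in\mathcal A(t,q')$,
\begin{equation}
\label{taylor}
|J(x',q',c')-J(x,q',c')-\xi\cdot(x'-x)|\le N|x'-x|\big(|x'-x|+\|\Delta Q\|\big).
\end{equation}
Since $\|\Delta Q\|\le C(|q'-q|+\|\Delta c\|)$, the right side is at most $ND+\lambda\|\Delta c\|^2$, and it vanishes if $x'=x$. Combining this with \eqref{identity} and taking the infimum over $c'$ proves \eqref{lower}.

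For \eqref{upper}, take $c'^i=(q'_i/q_i)c^i$ if $q_i>0$ and $c'^i=0$ otherwise. Then $Q'^i=(q'_i/q_i)Q^i$, so $c'$ is admissible and $|\Delta Q|\le|q'-q|$. The first expectation in \eqref{identity} vanishes, because $(2\Lambda c-P)^ic^i=0$ and $\nu_iQ^i_T=0$ for each $i$. Finally, $\int_t^Tc^i_rdr\le q_i$ gives $\|\Delta c^i\|^2\le(q'_i-q_i)^2q_i^{-1}\E\sup_rc^i_r$. Now \eqref{identity} and \eqref{taylor} give \eqref{upper}.
\end{proof}

For the pair of Lemma~\ref{lemadj} we have $|\xi|+|P_t|\le N$. Applying \eqref{lower} at both points yields
\begin{equation}
\label{lip}
|u(t,x,q)-u(t,x',q')|\le N(|x-x'|+|q-q'|).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
If one only knows that $c$ is bounded, \eqref{upper} bounds the second derivative in $q_i$ by $N/q_i$, which is not integrable at zero. The next two lemmas gain a power of $q_i$. In both, $c$ is optimal from $(t,x,q)$ and $(P,\nu)$ is the pair of Lemma~\ref{lemadj}.

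\begin{lemma}
\label{lemosc}
If $0<h\le q_j$ and $t\le s\le(t+h)\wedge T$, then $\E|P^j_s-P^j_t|\le N\sqrt{h/q_j}$.
\end{lemma}
\begin{proof}
By continuity we may assume $t<s<T$. Let $\delta=\pm\sqrt{hq_j}$ and $q^\delta=q+\delta\e_j\ge0$. Let $\pi$ be the $j$th component of the initial value of an adjoint process for the deterministic state $(s,x,q)$. By \eqref{upper} and Lemma~\ref{lemadj},
\begin{equation*}
u(s,x,q^\delta)\le u(s,x,q)+\pi\delta+Nh .
\end{equation*}
By the restart property, Lemma~\ref{lemtwo} applies almost surely at $(s,X_s,Q_s)$, with initial adjoint value $P_s$. Let $\xi_s$ be the corresponding vector $\xi$, and put $U=u(s,X_s,Q_s)+\xi_s\cdot(x-X_s)$. Then \eqref{lower} gives
\begin{equation*}
u(s,x,q^\delta)\ge U+P_s\cdot(q^\delta-Q_s)-\Xi\big(|X_s-x|^2+|q^\delta-Q_s|^2\big).
\end{equation*}
Estimate \eqref{lip}, followed by \eqref{upper} with unchanged inventory, gives
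\begin{equation*}
u(s,x,q)\le u(s,x,Q_s)+N|q-Q_s|\le U+\Xi|X_s-x|^2+N|q-Q_s| .
\end{equation*}
We have $|q-Q_s|\le\Xi h$, $|P_s|\le\Xi$ and $\delta^2\le Rh$. The three inequalities therefore yield
\begin{equation*}
(P^j_s-\pi)\,\delta\le\Xi\big(|X_s-x|^2+h\big).
\end{equation*}
Using both signs of $\delta$ and $\E|X_s-x|^4\le Nh^2$, we get $\E|P^j_s-\pi|\le N\sqrt{h/q_j}$. By \eqref{mean} and $h\le R\sqrt{h/q_j}$, the same bound holds for $|P^j_t-\pi|$.
\end{proof}

\begin{lemma}
\label{lemrate}
For every $i$ we have $c^i_t\le Nq_i^\alpha$ and $\E\sup_rc^i_r\le Nq_i^\alpha$.
\end{lemma}
\begin{proof}
The first bound implies the second: with the restart property and continuity it gives $c^i_r\le\Xi(Q^i_r)^\alpha$ for all $r$. If $q_i=0$ then $c^i\equiv0$, so assume $q_i>0$.

By (A3), $\hat c_j(2\Gamma Q_T)>0$ implies $Q^j_T>0$, and hence $\nu_j=0$. Lemma~\ref{lemc}(b) then gives $c_T=\hat c(2\Gamma Q_T)$. By (A3) and the Lipschitz continuity of $\hat c$, it follows that $c^j_T\le Cq_j$. Consequently, for each index set $I$ and each $h\in(0,R]$ there is a deterministic time $s\in[t,(t+h)\wedge T]$ with
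\begin{equation}
\label{goodtime}
\sum_{j\in I}\E c^j_s\le\frac Ch\sum_{j\in I}q_j .
\end{equation}
Indeed, if $t+h\le T$ we use $\int_t^{t+h}c^j_rdr\le q_j$, and otherwise we take $s=T$.

Suppose first that $\Lambda$ has no positive off-diagonal entry, and take $I=\{i\}$. By \eqref{mean}, Lemma~\ref{lemc}(d) and Jensen's inequality,
\begin{equation*}
c^i_t\le\hat c_i(\E P_s)+Nh\le\E c^i_s+Nh\le N(q_i/h+h).
\end{equation*}
The choice $h=\sqrt{q_i}$ proves the claim in this case.

In general, relabel the stocks so that $q_1\le\dots\le q_m$. Take $I=\{1,\dots,l\}$ with $l\ge i$, and let $\psi$ be as in Lemma~\ref{lemc}(c). By \eqref{mean} and Jensen's inequality in the variables $p_I$,
\begin{equation*}
\psi(P_t)\le\E\psi(P^I_s,P^{I^c}_t)+Nh\le\E\psi(P_s)+C\,\E|P^{I^c}_s-P^{I^c}_t|+Nh .
\end{equation*}
Moreover, $c^i_t\le C\psi(P_t)$ and $\psi(P_s)\le C|c^I_s|$. If $l<m$ and $h\le q_{l+1}$, then \eqref{goodtime} and Lemma~\ref{lemosc} give
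\begin{equation*}
c^i_t\le N\big(q_l/h+\sqrt{h/q_{l+1}}+h\big).
\end{equation*}
With $h=q_l^{2/3}q_{l+1}^{1/3}$ this becomes $(c^i_t)^3\le Nq_l/q_{l+1}$. If $l=m$, the square root term is absent, and $h=\sqrt{q_m}$ gives $(c^i_t)^2\le Nq_m$. Multiplying these inequalities over $l=i,\dots,m$, we obtain
\begin{equation*}
(c^i_t)^{3(m-i)+2}\le Nq_i .
\end{equation*}
Since $3(m-i)+2\le3m-1$ and $q_i\le R$, the claim follows.
\end{proof}

We now prove the theorem in five steps. By (A1) it suffices to work with $u$.

\medskip\noindent\emph{Step 1: H\"older continuity of the gradient.} Fix $t<T$ and write $z=(x,q)$. If all $q_i$ are positive, Lemmas~\ref{lemtwo} and~\ref{lemrate} give, for every $z'\in\Oc$,
\begin{equation}
\label{twosided}
|\mathcal R|\le N|z'-z|^2+N\sum_i(q'_i-q_i)^2q_i^{\alpha-1}.
\end{equation}
So $u(t,\cdot)$ is differentiable at $z$, with gradient $\zeta(z)=(\xi,P_t)$ bounded by $N$.

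The sum of the remainders for $(z,z')$ and $(z',z)$ is $(\zeta(z')-\zeta(z))\cdot(z'-z)$. Hence each component $\zeta_l$ is locally Lipschitz along its own coordinate direction $\e_l$. Its derivative in that direction is bounded by $N$ for a factor coordinate, and by $Nq_i^{\alpha-1}$ for the coordinate $q_i$. Integrating, we find
\begin{equation}
\label{quot}
\Big|\zeta_l(z)-\frac{u(t,z+\delta\e_l)-u(t,z)}\delta\Big|\le N\delta^\alpha,\qquad0<\delta\le1 .
\end{equation}
Let $z^1,z^2$ be interior points at distance $\delta\le1$. Let $z^0$ be obtained from $z^1$ by adding $\delta$ to every inventory. By \eqref{twosided} at $z^0$, the function $u(t,\cdot)$ differs from its tangent plane at $z^0$ by at most $N\delta^{1+\alpha}$ at the points $z^j$ and $z^j+\delta\e_l$, $j=1,2$. With \eqref{quot} this gives $|\zeta_l(z^j)-\zeta_l(z^0)|\le N\delta^\alpha$, and therefore
\begin{equation*}
|\zeta(z^1)-\zeta(z^2)|\le N|z^1-z^2|^\alpha .
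\end{equation*}
For larger distances this bound follows from $|\zeta|\le N$. By \eqref{lip}, $u(t,\cdot)$ is continuous on $\Oc$, so it is $C^1$ up to the boundary and the last two estimates extend to $\Oc$. They are obvious for $t=T$. This proves (ii).

Now restrict $u$ to an open face $\{q_I=0,\ q_{I^c}>0\}$, where $I$ may be empty. On compact subsets of the face, Lemma~\ref{lemtwo} gives $|\mathcal R|\le\mathrm{const}\cdot D$, uniformly in $t$. The same argument with exponent $1$ shows that the derivatives tangent to the face are locally Lipschitz there, uniformly in $t$.

\medskip\noindent\emph{Step 2: continuity in time.} From \eqref{dpp}, \eqref{lip} and Lemma~\ref{lemadj} we get $|u(t,z)-u(s,z)|\le N|s-t|^{1/2}$. By \eqref{quot}, the gradients at $(t,z)$ and $(s,z)$ differ by at most $N(\delta^\alpha+|s-t|^{1/2}/\delta)$ for every $\delta\in(0,1]$. Thus $u$ and $\nabla_{x,q}u$ are continuous on $[0,T]\times\Oc$.

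\medskip\noindent\emph{Step 3: the feedback.} In the open orthant $P_t=\nabla_qu$, so $c^*=\hat c(\nabla_qu)$ satisfies $c^*_i\le Nq_i^\alpha$ by Lemma~\ref{lemrate}. By continuity this bound holds on $[0,T]\times\Oc$. In particular $c^*_i=0$ where $q_i=0$, and so
\begin{equation}
\label{HH}
H_q(\nabla_qu)=H(\nabla_qu)\quad\text{on }[0,T]\times\Oc .
\end{equation}
At any point of $\Oc$, \eqref{lower} shows that $P_t\le\nabla_qu$, with equality in the coordinates where $q_i>0$. Lemma~\ref{lemc}(b) gives $c_t=c^*(t,x,q)$. By the restart property and continuity, $c_r=c^*(r,X_r,Q_r)$ for all $r$. So the optimal inventory solves the closed loop equation.

Suppose that two solutions of this equation agree at some time $r_0<T$. They are continuous, nonincreasing and nonnegative, so both remain in the open face of $Q_{r_0}$ for a short time after $r_0$. On that face $c^*$ is the maximizer in $H_q(\nabla_qu)$, which is a Lipschitz function of the tangential derivatives. By Step 1 it is locally Lipschitz in $q$, so the solutions agree for a short time after $r_0$. This proves (iii).

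\medskip\noindent\emph{Step 4: the equation.} Define $\Tc_hw(x)=\E w(x+\Sigma W_h)$, acting on the factor variable only, and set
\begin{equation*}
g=f-H(\nabla_qu)+(b+Bx)\cdot\nabla_xu .
\end{equation*}
In \eqref{dpp} take $s=t+h$ and compare $(X_s,Q_s)$ with $(x+\Sigma(W_s-W_t),q)$. The difference is $\int_t^s(b+BX_r,-c_r)\,dr$. The gradient of $u$ is continuous and $c_t=\hat c(\nabla_qu)$, so dominated convergence gives
\begin{equation*}
\lim_{h\downarrow0}\frac{u(t,x,q)-\Tc_hu(t+h,x,q)}h=g(t,x,q),
\end{equation*}
and the quotient is bounded by $N$. By the semigroup property, the continuous function $s\mapsto\Tc_{s-t}u(s,x,q)$ has the continuous right derivative $-\Tc_{s-t}g(s,x,q)$. Hence
\begin{equation}
\label{duhamel}
u(t,x,q)=q\cdot\Gamma q+\int_t^T\Tc_{s-t}g(s,x,q)\,ds .
\end{equation}
By Steps 1 and 2, $g$ is continuous and $|g(s,x,q)-g(s,x',q)|\le N|x-x'|^\alpha$. Differentiating the Gaussian density, we get $\partial_h\Tc_hg=\frac12\operatorname{tr}D^2_\Sigma\Tc_hg$ and
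\begin{equation*}
D^2_\Sigma\Tc_hg(s,x,q)=h^{-2}\,\E\big[\big(g(s,x+\Sigma W_h,q)-g(s,x,q)\big)\big(W_hW_h^\top-h\,\mathrm{Id}\big)\big].
\end{equation*}
This expression is continuous for $h>0$ and is bounded by the integrable function $Nh^{\alpha/2-1}$. Restrict the integral in \eqref{duhamel} to $s\ge t+\delta$, differentiate, and let $\delta\downarrow0$. The convergence is locally uniform, and we obtain for $t<T$
\begin{equation*}
D^2_\Sigma u=\int_t^TD^2_\Sigma\Tc_{s-t}g(s,\cdot)\,ds,\qquad\partial_tu=-g-\tfrac12\operatorname{tr}D^2_\Sigma u .
\end{equation*}
Both are continuous, also up to $t=T$, since $|D^2_\Sigma u|\le N(T-t)^{\alpha/2}$. With \eqref{HH}, this shows that $u$ is a classical solution of \eqref{hjbu}.

\medskip\noindent\emph{Step 5: uniqueness.} Every classical solution $\tilde u$ of \eqref{hjbu} is a viscosity solution. Indeed, at a local maximum of $\tilde u-\varphi$ we have $(\partial_t+\Lc)\tilde u\le(\partial_t+\Lc)\varphi$, and at a local minimum the reverse. In both cases $H_q(\nabla_q\tilde u)=H_q(\nabla_q\varphi)\le H(\nabla_q\varphi)$, because $H_q$ involves only the coordinates with $q_i>0$.

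Now let $\tilde u$ be any viscosity solution of exponential growth. On $[0,T]\times\R^d\times[0,R)^m$ define, in the spirit of the comparison proof of \cite{CZ},
\begin{equation*}
\Theta=\exp\Big(Ke^{(|b|+|B|)(T-t)}\sqrt{1+|x|^2}+K'(T-t)\Big)+\sum_i\frac1{R-q_i}.
\end{equation*}
Choose $K$ larger than the growth exponents of $u$ and $\tilde u$ for inventories in $[0,R+1]^m$. Then choose $K'$ so large that $(\partial_t+\Lc)\Theta\le-1$. Note that $\nabla_q\Theta\ge0$.

Let $u_n$ be mollifications of $u$ in $(x,q)$, with compactly supported kernels that shift $q$ only upward. By Step 4, the functions $u_n$, $\partial_tu_n$, $\nabla_qu_n$ and $\Lc u_n$ converge locally uniformly on $[0,T]\times\Oc$ to the corresponding expressions for $u$.

Suppose that $\tilde u-u-\delta\Theta$ is positive somewhere, for some $\delta>0$. For large $n$, the function $\tilde u-u_n-\delta\Theta$ then attains its maximum in a fixed compact set, at a point with $t<T$. The viscosity inequality and the monotonicity of $H_q$ give, at that point,
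\begin{equation*}
0\ge-(\partial_t+\Lc)u_n+\delta+H_q(\nabla_qu_n)-f=\delta+o(1),
\end{equation*}
a contradiction. If $\tilde u-u+\delta\Theta$ is negative somewhere, we work at a minimum point of $\tilde u-u_n+\delta\Theta$. Using the monotonicity of $H$ and \eqref{HH}, we get
\begin{equation*}
0\le-(\partial_t+\Lc)u_n-\delta+H(\nabla_qu_n)-f=-\delta+o(1),
\end{equation*}
again a contradiction. So $|\tilde u-u|\le\delta\Theta$ for all $\delta>0$. Since $R$ is arbitrary, $\tilde u=u$. \qed

\subsection{Proof of Theorem \ref{sharp}}
(i) On the $i$th inventory axis the problem has one stock, so we may take $m=1$. Suppose the claim is false. Then $\partial_qu(t,x,q)-\partial_qu(t,x,0)=o(\sqrt q)$ for all $t<T$ and all $x$. Theorem~\ref{main}(iii) gives $\partial_qu(t,x,0)\le0$. Hence $H(\partial_qu)=((\partial_qu)^+)^2/(4\Lambda)$ is $o(q)$ pointwise, and it is at most $Nq$. The derivation of \eqref{duhamel}, with the semigroup of $X$ in place of $\Tc$, gives
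\begin{equation*}
u(t,x,q)=\Gamma q^2+\E\int_t^T\big(f-H(\partial_qu)\big)(r,X_r,q)\,dr .
\end{equation*}
Divide by $q$ and let $q\downarrow0$. By dominated convergence, $\partial_qu(t,x,0)=\E\int_t^T\beta(X_r)\,dr$. This is positive for $x=x_0$ and $t$ close to $T$, a contradiction.

\medskip
(ii) Assume that $i=1$, $j=2$, and set $\theta=\Lambda_{12}/\Lambda_{22}>0$. Take $d=1$, $b=B=0$, $\Sigma=1$, $\Phi=\Gamma=0$, a constant $S$, and
\begin{equation*}
\kappa(x)=\beta(x)=\theta\,\e_1+(\sin x)\,\e_2,\qquad\bar q=(T^2/\Lambda_{22})\,\e_2 .
\end{equation*}
Assumption~\ref{ass} holds. Start from $t=0$ and $x=0$, so that $X=W$, and define
\begin{equation*}
p_r=\E\Big[\int_r^T\sin W_s\,ds\,\Big|\,\F_r\Big]=2\big(1-e^{-(T-r)/2}\big)\sin W_r,\qquad\bar c_r=\frac{p_r^+}{2\Lambda_{22}}\,\e_2 .
\end{equation*}
Since $|p|\le T$, we have $\bar c\in\mathcal A(0,\bar q)$. For $c\in\mathcal A(0,\bar q+\delta\e_1)$, expanding the square and integrating by parts gives
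\begin{equation}
\label{excost}
J(0,\bar q+\delta\e_1,c)-J(0,\bar q,\bar c)=\E\int_0^T\big((c_r-\bar c_r)\cdot\Lambda(c_r-\bar c_r)+p_r^-\,c_r\cdot\e_2+\theta p_r^+c^1_r+\theta Q^1_r\big)dr .
\end{equation}
The case $\delta=0$ shows that $\bar c$ is optimal from $\bar q$. So the infimum of \eqref{excost} over $c$ is $\Delta(\delta)=u(0,0,\bar q+\delta\e_1)-u(0,0,\bar q)$.

The control $c=\bar c+(\delta/h)1_{[0,h]}\e_1$ gives $\Delta(\delta)\le C(\delta^2/h+\delta\sqrt h)$. Taking $h=\delta^{2/3}$ proves the upper bound.

For the lower bound set $V_r=\theta(p_r^++r)$. The drift of $p$ is $-\sin W_r\ge-1$ and its diffusion coefficient is bounded. By Tanaka's formula, $V=M+K$, where $M$ is a martingale with $\E M_h^2\le Ch$, $K$ is nondecreasing and $M_0=K_0=0$. For small $h$,
\begin{equation*}
\E K_h=\E V_h\ge C^{-1}\sqrt h,\qquad\E K_h^2\le2\E V_h^2+2\E M_h^2\le Ch .
\end{equation*}
Since $p_T=0$, the last two terms in \eqref{excost} contribute $\E[\int_0^TV_rc^1_rdr+V_TQ^1_T]$. The martingale part of this expression is $\delta\,\E M_T=0$, and the remaining part is at least $\E[K_hQ^1_h]$. The first term in \eqref{excost} contributes at least $\lambda\E(\delta-Q^1_h)^2/h$, and the second is nonnegative. Therefore
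\begin{equation*}
\Delta(\delta)\ge\E\min_{y\in\R}\Big(\frac{\lambda y^2}h+K_h(\delta-y)\Big)=\delta\,\E K_h-\frac h{4\lambda}\E K_h^2\ge C^{-1}\delta\sqrt h-Ch^2 .
\end{equation*}
Taking for $h$ a small multiple of $\delta^{2/3}$ proves the lower bound.

The two bounds force $\partial_{q_1}u(0,0,\bar q)=0$. A H\"older exponent above $1/3$ would then give $\Delta(\delta)=o(\delta^{4/3})$, which is false. \qed

\subsection{Proof of Proposition \ref{propfbsde}}
By It\^o's formula and martingale representation, the substitution $P=S(X)-Y$ identifies solutions of \eqref{fbsde} with admissible controls together with an adjoint pair. Existence follows from Lemma~\ref{lemadj} and optimality from \eqref{identity}. By the restart property and \eqref{lower}, for each $r<T$ we have $P^i_r=\partial_{q_i}u(r,X_r,Q_r)$ almost surely on $\{Q^i_r>0\}$. By continuity this holds for all $r$ simultaneously. \qed

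\subsection{Proof of Proposition \ref{proppair}}
(i) Assumption~\ref{ass} holds with $m=1$. By \eqref{betapair}, $\beta>0$ for large $\epsilon$, so Theorem~\ref{sharp}(i) gives sharpness. If $|\rho|<1$, then $\Sigma$ is invertible and $u(\cdot,\cdot,\cdot,1)$ is $C^{1,2}$ in $(t,a,\epsilon)$. Since $\beta$ is linear in $a$, multiplying $a$, $q$ and $c$ by the same positive number multiplies $J$ by its square. Hence
\begin{equation*}
u(t,a,\epsilon,q)=q^2\,u(t,a/q,\epsilon,1),\qquad q>0,
\end{equation*}
which gives the regularity in all variables.

\medskip
(ii) Under \eqref{czcond}, $\beta$ is nonnegative and vanishes for at most one value of $\epsilon$. So $\gamma$ is continuous and strictly positive for $t<T$. Fix $t<s_1<s_2<T$. The Gaussian vector $X_{s_1}$ is nondegenerate, even if $|\rho|=1$, because the kernels $1$ and $e^{-k(s_1-r)}$ are linearly independent. On $[s_1,s_2]$, the process $X_r-e^{B(r-s_1)}X_{s_1}$ is independent of $X_{s_1}$ and is bounded by some constant with positive probability. Taking $|\varepsilon_{s_1}|\le1$ and $A_{s_1}$ large, we see that the event
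\begin{equation*}
E=\Big\{\int_{s_1}^{s_2}A_r\gamma(r,\varepsilon_r)\,dr>2\eta q\Big\}
\end{equation*}
has positive probability.

On $E$, strategy \eqref{closed} exhausts the inventory at a time $\tau\in(t,T)$. At that time its rate jumps from $A_\tau\gamma(\tau,\varepsilon_\tau)/(2\eta)>0$ to zero. The unique optimal rate has continuous paths, so \eqref{closed} is not optimal.

Finally, suppose that a solution of \eqref{fbsde} has $\nu=0$. Then \eqref{adj} and $g_3\le0$ give $P_r\ge\E[\int_r^T\beta(X_s)ds\,|\,\F_r]\ge A_r\gamma(r,\varepsilon_r)$. Since $c_r=P_r^+/(2\eta)$, we get $Q_T<0$ on $E$, a contradiction. \qed

\end{document}
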